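\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\QB}{Q_{\mathrm{Bayes}}}
\newcommand{\QP}{Q_{\mathrm{PrO}}}
\newcommand{\KLD}{\mathrm{KLD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}_n}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Two-Thirds Law for Predictively Oriented Posteriors in High-Dimensional Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disagreement between the Bayesian posterior and the predictively oriented (PrO) posterior has been proposed as a diagnostic for misspecification in inverse problems.
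We ask how much the two disagree when the model is correct and the noise is Gaussian with known variance.
Consider a linear forward map with a Gaussian prior, $d$ parameters, and $n\gg d$ well-conditioned, incoherent measurements.
We prove that the predictive risk of the PrO posterior, in squared total variation at the observed covariates, is $(d/n)^{2/3}$, against $d/n$ for the Bayesian posterior, both up to powers of $\log(n/d)$.
Stronger regularisation does not improve the exponent.
The result rests on a dimension-free upper bound that holds for every linear design.
For nonlinear forward maps that satisfy a uniform prior mass condition, the worst-case exponent is $1/2$ in place of $2/3$.
These bounds determine, up to a universal constant, a finite-sample threshold for the diagnostic that needs no bootstrap.
\end{abstract}

\section{Introduction}

A diagnostic for misspecification is useful only if we know what it reports when the model is correct.
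\citet{liu2025} recently proposed to compare the Bayesian posterior $\QB$ with the \emph{predictively oriented} (PrO) posterior $\QP$ \citep{lai2024,shen2025,mclatchie2025}, which is an entropy-regularised nonparametric maximum likelihood estimator \citep{laird1978}.
Both should collapse onto the true parameter if the model is well-specified, whereas $\QP$ tends to stay diffuse if it is not.
Liu et al.\ calibrate the comparison by a parametric bootstrap.
In seismic tomography, where this is too expensive, they make the comparison by eye.
They leave open how fast $\QP$ concentrates relative to $\QB$, and what this implies for the two predictive distributions.

Two lines of work bear on this question:
\begin{enumerate}
\item \emph{Risk bounds for PrO posteriors:} \citet{mclatchie2025} bound the excess predictive risk by a quantity of order at least $n^{-1/2}\log n$.
They regularise about $\sqrt n$ times more strongly than Bayes and, for the logarithmic score, assume a uniform deviation bound.
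\citet{mclatchie2026} treat particle approximations, and \citet{javeed2026} give a dual formulation and a finite-sample excess risk bound.
\item \emph{Rates for nonparametric maximum likelihood:} For mixtures of regressions on a compact parameter set, the squared Hellinger risk is at most of order $(\log n)^{d+1}/n$ when the dimension $d$ is fixed \citep{jiang2021}.
For Gaussian location mixtures on a compact set, the rate is parametric when the true mixing distribution is finitely supported \citep{zhang2026}.
\end{enumerate}
As far as we know, neither line identifies the rate when $d$ is large, as it is in inverse problems.
The second suggests that mixing costs little under a correct model.
We show that in high dimension it costs a power of the sample size per parameter.

All of our results concern scalar measurements with independent Gaussian noise of known variance.
They are the following:
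\begin{itemize}
\item \emph{A dimension-free upper bound:} For any linear forward map and Gaussian prior, the predictive risk of $\QP$ is at most of order $h^{2/3}+h\log(1+\|A\|)$ plus the Bayesian rate (Theorem~\ref{thm:upper}).
Here $A$ is the whitened forward map, and $h$ is the largest Bayesian posterior variance of a noiseless measurement.
\item \emph{A matching lower bound:} For well-conditioned, incoherent designs with $n/d$ large, the exponent $2/3$ is attained up to logarithms, and no increase in regularisation improves it (Theorem~\ref{thm:lower}).
The truncated mean squared error of a draw from $\QP$ is then the \emph{cube root} of that of a draw from $\QB$, again up to logarithms.
Examples include random designs and periodic three-dimensional tomography.
\item \emph{Nonlinear forward maps:} Under a uniform prior mass condition, the risk is at most of the order of the square root of the Bayesian rate.
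This exponent is also attained (Theorem~\ref{thm:general}).
\item \emph{Testing without the bootstrap:} The statistic of Liu et al.\ can be compared with a deterministic threshold, which is explicit up to a universal constant.
For models with a Gaussian prior and an offset parameter, this test detects sufficiently large bounded model errors that do not displace $\QB$ (Theorem~\ref{thm:test}).
\end{itemize}

\noindent Section~\ref{sec:methods} states the results, Section~\ref{sec:examples} applies them, and Section~\ref{sec:discuss} discusses their limits.
All proofs are in the Appendix.

\section{Methods}
\label{sec:methods}

We fix notation in Section~\ref{sec:setup}.
Linear and nonlinear problems are treated in Sections~\ref{sec:linear} and~\ref{sec:nonlinear}, and testing in Section~\ref{sec:test}.

\subsection{Two Posteriors and Their Errors}
\label{sec:setup}

After rescaling by the known noise levels, the data are
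\[
y=f_\star+\epsilon\in\R^n,\qquad \epsilon\sim\cN(0,I_n).
\]
The model is $p_\theta(y_i|x_i)=\phi(y_i-f_{\theta,i})$, where $\phi$ is the standard normal density and the covariates are fixed.
The forward map $\theta\mapsto f_\theta\in\R^n$ is continuous on a closed subset $\Theta$ of a Euclidean space.
The model is well-specified if $f_\star=f_{\theta_\star}$ for some $\theta_\star$.

Write $p_Q=\int p_\theta\dd Q(\theta)$.
For a prior $Q_0$, let $\QB$ be the usual posterior and let
\begin{equation}\label{eq:pro}
\QP:=\argmin_Q\;-\sum_{i=1}^n\log p_Q(y_i|x_i)+\lambda\,\KLD(Q\|Q_0),
\end{equation}
where $\KLD$ is the Kullback--Leibler divergence.
A unique minimiser exists by the compactness and convexity argument of \citet[Theorem 1]{liu2025}.
Their default is $\lambda=1$, and we allow any deterministic $\lambda\ge1$.
Their test statistic is
\[
\cT:=\frac1n\sum_{i=1}^n\mathrm{MMD}_\kappa^2\big(p_{\QP}(\cdot|x_i),\,p_{\QB}(\cdot|x_i)\big),
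\]
where $\mathrm{MMD}_\kappa$ is the maximum mean discrepancy.
We take $\kappa$ to be the Gaussian kernel with a fixed lengthscale $b$.

We measure the predictive risk of $Q$, and the concentration of $Q$ itself, by
\[
\cR(Q):=\frac1n\sum_{i=1}^n\big\|p_Q(\cdot|x_i)-\phi(\cdot-f_{\star,i})\big\|_{L^1}^2,\qquad
\cV(Q):=\frac1n\sum_{i=1}^n\int\min\{(f_{\theta,i}-f_{\star,i})^2,1\}\dd Q(\theta).
\]
Our benchmark is the \emph{Bayesian rate}
\[
\cE:=-\frac1n\log\int e^{-\|f_\theta-f_\star\|^2/2}\dd Q_0(\theta),
\]
a standard measure of the prior mass near the truth \citep{zhang2006}.
Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change from line to line.

\subsection{Linear Inverse Problems}
\label{sec:linear}

Let $A\in\R^{n\times d}$ have rows $a_i$ and operator norm $\|A\|$.
Our first result is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bound for every design]\label{thm:upper}
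Assume that:
\begin{enumerate}
\item[(i)] \emph{Linear Gaussian model:} $f_\theta=A\theta$ and $Q_0=\cN(0,I_d)$.
\item[(ii)] \emph{Bayesian variances:} $a_i^\top(I+A^\top A)^{-1}a_i\le h$ for all $i$, where $h\in(0,1)$.
\end{enumerate}
Then, for all $n$, $d$, $f_\star\in\R^n$ and $\lambda\ge1$,
\[
\E\big[\cR(\QP)+\cV(\QP)^2+\cT\big]\le C\big\{h^{2/3}+h\log(1+\|A\|)+\lambda\cE\big\}.
\]
For comparison, $\E[\cR(\QB)+\cV(\QB)]\le C\cE$.
\end{theorem}

Any Gaussian prior reduces to (i) by centring and whitening.
This includes Gaussian process priors, because \eqref{eq:pro} involves only $n$ linear functionals of the parameter \citep[Theorem 1]{lau2026}.
In the well-specified case,
\begin{equation}\label{eq:Elin}
2n\cE\le\log\det(I+A^\top A)+\|\theta_\star\|^2 .
\end{equation}
Our main result, proved in Appendix~\ref{app:lower}, is that the term $h^{2/3}$ is really present.

\begin{theorem}[The two-thirds law]\label{thm:lower}
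Let $f_\theta=A\theta$, $Q_0=\cN(0,I_d)$, $f_\star=A\theta_\star$ and $m:=n/d$.
Assume that, for some $B\ge1$:
\begin{enumerate}
\item[(i)] \emph{Scaling:} $\|a_i\|=1$ for all $i$, and $\|\theta_\star\|^2\le Bd$.
\item[(ii)] \emph{Conditioning:} $A^\top A\succeq(m/B)I$, $\|A\|\le Bm$, and $\sum_j(a_i\cdot a_j)^2\le Bm$ for all $i$.
\item[(iii)] \emph{Incoherence:} $|a_i\cdot a_j|\le1/(3\sqrt{\log m})$ for all $i\ne j$.
\end{enumerate}
There are $c$, $C$ and $m_0$, depending only on $B$ and $b$, such that for $m\ge m_0$ and $1\le\lambda\le m^{1/3}/\log m$,
\[
\frac{c\,m^{-2/3}}{(\log m)^6}\le\E\cR(\QP),\ \E\cT\le Cm^{-2/3},\qquad
\frac{c\,m^{-1/3}}{(\log m)^3}\le\E\cV(\QP)\le Cm^{-1/3},
\]
whereas $\E[\cR(\QB)+\cV(\QB)]\le Cm^{-1}\log m$.
The lower bounds hold for every $\lambda\ge1$.
If $\lambda=1$, $m\to\infty$ and $d/(m^{1/3}\log^2m)\to\infty$, then they also hold without the expectations, with probability tending to one.
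\end{theorem}

\begin{remark}[Origin of the exponent]
The proofs make the following heuristic precise.
A draw from $\QP$ with error $\cV$ carries about $nh\cV$ nats of usable information about the noise.
With $I$ nats, a mixture can gain about $\sqrt{nI}$ in log-likelihood, by letting each draw fit a few of the largest residuals.
The resulting spread costs about $n\cV^2$ on the other observations.
Gain and cost balance when $\cV^3\approx h$.
\end{remark}

\begin{remark}[Visual comparison]\label{rem:visual}
The variance of $f_{\theta,i}$ under $Q$, averaged over $i$, is at least $\cV(Q)-C\cR(Q)$ (Appendix~\ref{app:prelim}).
In Theorem~\ref{thm:lower} with $\lambda=1$, the expected average PrO variance therefore exceeds the Bayesian one by a factor of at least $cm^{2/3}/(\log m)^3$.
A much wider PrO posterior is not, by itself, evidence of misspecification.
\end{remark}

\subsection{Nonlinear Inverse Problems}
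\label{sec:nonlinear}

For a general forward map we use a uniform version of $\cE$.
Call $\bar\cE>0$ a \emph{uniform Bayesian rate} if there is a distribution $Q_1$ on $\Theta$ for which
\[
\cE_1(\theta):=-\frac1n\log\int e^{-\|f_\vartheta-f_\theta\|^2/2}\dd Q_1(\vartheta)
\]
satisfies $\int\cE_1\dd Q\le\bar\cE$ whenever $\KLD(Q\|Q_0)\le n$.
For example, if $\cE\le\bar\cE$ at every $\theta_\star\in\Theta$, one can take $Q_1=Q_0$.
The next result is proved in Appendix~\ref{app:general}.

\begin{theorem}[General forward maps]\label{thm:general}
Let $\bar\cE$ be a uniform Bayesian rate.
Then, for all $f_\star\in\R^n$ and $\lambda\ge1$,
\[
\E\big[\cR(\QP)+\cV(\QP)^2+\cT\big]\le C\big\{\bar\cE^{1/2}+\lambda\cE\big\}.
\]
Conversely, let $m$ be a sufficiently large integer and $n$ a multiple of $m$.
There is a well-specified finite model, with uniform prior and $\cE\le\bar\cE=m^{-1}\log(2m+3)$, in which $\E\cR(\QP)$ and $\E\cT$ are at least $c\,m^{-1/2}(\log m)^{-5}$ for $\lambda=1$.
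The constants in this converse depend only on $b$.
\end{theorem}

The exponent $1/2$ is familiar from convex aggregation \citep{tsybakov2003}.
Here it is forced even though the truth is a single member of the model.

\subsection{Testing Without the Bootstrap}
\label{sec:test}

Take $\lambda=1$.
In the setting of Theorem~\ref{thm:upper}, put $\ell:=\log\{(e+\|A\|)/h\}$ and choose $\Delta\ge(h\ell)^{2/3}$.
In the setting of Theorem~\ref{thm:general}, choose $\Delta\ge\bar\cE^{1/2}$.
The following result is proved in Appendix~\ref{app:test}.

\begin{theorem}[Level and power]\label{thm:test}
There is a universal $C_\star$ such that the test that rejects when $\cT>C_\star\Delta/\alpha$ has Type~I error at most $\alpha$ at every $\theta_\star$ with $\cE\le\Delta$.

Now fix $\alpha$ and consider a sequence of problems with data $y=f_{\theta_\star}+r+\epsilon$.
Define $\cR$ and $\cE$ using $f_\star=f_{\theta_\star}$, and put $\delta^2:=\|r\|^2/n$.
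Assume that:
\begin{enumerate}
\item[(i)] \emph{Offset:} $Q_0=\cN(0,I_d)$, and there is $\vartheta$ with $\|\vartheta\|^2\le\sqrt n$ such that $f_{\theta+s\vartheta}=f_\theta+s\one$ for all $\theta$ and $s$.
\item[(ii)] \emph{Bayesian concentration:} $\cE\le\Delta$ and $\cR(\QB)=O_P(\Delta)$.
\item[(iii)] \emph{Model error:} $\max_i|r_i|\le1$, and $\delta^{4+\eta}/(\Delta+n^{-1/2})\to\infty$ for some $\eta>0$.
\end{enumerate}
Then the test rejects with probability tending to one.
\end{theorem}

In a linear problem with $A^\top r=0$, the Bayesian posterior does not depend on $r$.
The second part of (ii) then follows from the first.

\section{Examples}
\label{sec:examples}

\paragraph{Random Designs}
Let the $a_i$ be independent and uniform on the unit sphere, with $m$ large and $d\ge54\log n\log m$.
With probability at least $1-2e^{-cn}$, the singular values of $A$ lie in $[\sqrt m/2,2\sqrt m]$ \citep[Theorem 4.6.1]{vershynin2018}.
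Since $\mathbb P(|a_i\cdot a_j|>s)\le2e^{-ds^2/2}$, incoherence fails with probability at most $1/n$.
So, with high probability, Theorem~\ref{thm:lower} applies with $B=4$ to every $\|\theta_\star\|^2\le4d$.
This covers the whole range $54\log^2n\le d\le n/C$.

\paragraph{Periodic Three-Dimensional Tomography}
Let $p$ be prime.
Take one parameter for each voxel of the periodic grid $(\mathbb Z/p\mathbb Z)^3$, and measure $p^{-1/2}$ times the sum along every line.
Then $d=p^3$, $n=p^2(p^2+p+1)$ and $m=p+1+1/p$.
Two distinct voxels lie on exactly one line, so
\[
A^\top A=(p+1)I+p^{-1}\one\one^\top,\qquad \sum_j(a_i\cdot a_j)^2=p+2,\qquad |a_i\cdot a_j|\le1/p\quad(i\ne j).
\]
For large $p$ and $\|\theta_\star\|^2\le4d$, Theorem~\ref{thm:lower} gives a PrO risk of $p^{-2/3}$ against a Bayesian risk of $p^{-1}$, up to logarithms.
The vector $\vartheta=p^{-1/2}\one$ is an offset.
Theorem~\ref{thm:test} therefore detects any error with $A^\top r=0$, $\max_i|r_i|\le1$ and $\delta\ge p^{-a}$ for a fixed $a<1/6$.
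By the last part of Theorem~\ref{thm:lower}, no deterministic threshold that is polynomially smaller than $p^{-2/3}$ controls the Type~I error.

\paragraph{Travel Time Tomography}
Following \citet{liu2025}, give $d$ cell velocities a uniform prior on $[0.5,3]^d$, and let $f_{\theta,i}$ be first arrival times.
Suppose that the noise levels are fixed and that the travel times are at most $F$ in noise units.
A first arrival time is an infimum of path integrals of $1/\theta$, so $|f_{\theta,i}-f_{\vartheta,i}|\le2F\|\theta-\vartheta\|_\infty$.
Hence $n\cE\le2nF^2s^2+d\log(2.5/s)$ for every $\theta_\star$ and $s\in(0,1]$.
Theorem~\ref{thm:general} and the level in Theorem~\ref{thm:test} thus hold uniformly in $\theta_\star$, with $\bar\cE=C(d/n)\log(2+F^2n/d)$.

Similarly, suppose that $Q_0=\cN(0,I_d)$ and that each $f_{\theta,i}$ is $F$-Lipschitz in $\theta$.
Then $Q_1=\cN(0,nI_d)$ gives $\bar\cE=C(d/n)\log(2+nF)$.

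\section{Discussion}
\label{sec:discuss}

Under a correct model, the PrO posterior can use its freedom to mix in order to fit the largest residuals.
For the incoherent linear problems of Theorem~\ref{thm:lower}, this raises the predictive risk from $d/n$ to $(d/n)^{2/3}$, up to logarithms.
That is a polynomial price for replacing $\QB$ by $\QP$, and it is the baseline against which their disagreement should be read.

Our results have several limits.
They concern the exact minimiser of \eqref{eq:pro}, not a particle approximation.
We have not evaluated the constants, and $m_0$ may be very large, so Theorem~\ref{thm:test} gives the order of a valid threshold and not a number ready for use.
The bound for travel time tomography needs $n\gg d$, so it says nothing about the case study of Liu et al., in which $n=256$ and $d=441$.
Finally, we do not claim that the test has optimal power, and we do not address the validity of the bootstrap.
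It would be useful to close the logarithmic gap and to find the rate for coherent designs, for which Theorem~\ref{thm:upper} need not be tight.

\appendix

\section{Proofs}

Appendix~\ref{app:prelim} collects elementary facts, and Appendix~\ref{app:master} proves the main inequality.
The four theorems are then proved in order.

\paragraph{Additional Notation}
Let $Z\sim\cN(0,1)$, and let $\bar x:=\max\{-1,\min\{x,1\}\}$ for real $x$.
Put $g:=f_\theta-f_\star$.
Given $Q$, let $\mu_i$ be the law of $g_i$ under $Q$, and let $p_i:=\phi*\mu_i$.
In integrals against $\mu_i$ we also write $g$ for the scalar variable.
Define
\[
K(Q):=\KLD(Q\|Q_0),\quad
\Lambda(Q):=\sum_{i=1}^n\log\frac{p_i(\epsilon_i)}{\phi(\epsilon_i)},\quad
\Lambda_0(Q):=\int\Big(\epsilon\cdot g-\frac{\|g\|^2}2\Big)\dd Q .
\]
Thus $\QP$ maximises $\Lambda-\lambda K$, and $\QB$ maximises $\Lambda_0-K$.
Also $\Lambda_0\le\Lambda\le\|\epsilon\|^2/2$, the first inequality being Jensen's.
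We often use the Donsker--Varadhan inequality $\int F\dd Q\le\KLD(Q\|Q')+\log\int e^F\dd Q'$.

\subsection{Preliminary Results}
\label{app:prelim}

The distribution $Q^\circ\propto e^{-\|g\|^2/2}Q_0$ satisfies $\frac12\int\|g\|^2\dd Q^\circ+K(Q^\circ)=n\cE$.
Let $g^\circ:=\int g\dd Q^\circ$, a deterministic vector.
Comparing each posterior with $Q^\circ$ and using $\lambda\ge1$ gives
\begin{equation}\label{eq:basic}
\Lambda(\hat Q)-K(\hat Q)\ge\epsilon\cdot g^\circ-\lambda n\cE,\qquad \hat Q\in\{\QP,\QB\}.
\end{equation}
In particular, $\Lambda(\hat Q)$ and $K(\hat Q)$ are integrable.

If $\psi$ is bounded, even and non-increasing in $|x|$, then for all real $g$
\begin{equation}\label{eq:anderson}
\E\psi(Z)-\E\psi(Z+g)\ge c_\psi\bar g^2 ,
\end{equation}
where $c_\psi\ge0$, and $c_\psi>0$ unless $\psi$ is a.e.\ constant.
Indeed, for the indicator of $[-a,a]$, the left side has derivative $\phi(a-g)-\phi(a+g)>0$ for $g>0$, and second derivative $2a\phi(a)>0$ at zero.
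A general $\psi$ is a constant plus a mixture of such indicators.

\begin{lemma}[Distance of a Gaussian mixture from $\phi$]\label{lem:norms}
Let $\mu$ be a distribution on $\R$, let $p=\phi*\mu$, and let $N:=|\int\bar g\dd\mu|+\int\bar g^2\dd\mu$.
Then
\[
\|p-\phi\|_{L^1}\le CN,\qquad N\le C\|p-\phi\|_{L^1[-1,1]},\qquad N\le C_b\,\mathrm{MMD}_\kappa(p,\phi).
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|\phi(\cdot-g)-\phi+\bar g\phi'\|_{L^1}\le C\bar g^2$.
Next let $\psi$ be either the indicator of $[-1,1]$ or $e^{-x^2/(2b^2)}$.
The function $\beta(g):=\E[(Z+g)\psi(Z+g)]$ is smooth, odd and bounded, with $\beta'(0)=\E[Z^2\psi(Z)]>0$.
Hence $|\beta(g)-\beta'(0)\bar g|\le C_\psi\bar g^2$.
Together with \eqref{eq:anderson}, this gives
\[
N\le C_\psi\Big|\int\psi\,(p-\phi)\Big|+C_\psi\Big|\int x\psi\,(p-\phi)\Big| .
\]
The first choice of $\psi$ gives the second claim.
For the other choice, $\psi$ and $x\psi$ lie in the reproducing kernel Hilbert space of $\kappa$, which gives the third.
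\end{proof}

Since $\int\bar g^2\dd\mu\le N\le2(\int\bar g^2\dd\mu)^{1/2}$ and $\mathrm{MMD}_\kappa\le\|\cdot\|_{L^1}$, Lemma~\ref{lem:norms} yields
\begin{gather}
c\,\cV(Q)^2\le\cR(Q)\le C\cV(Q),\label{eq:VR}\\
c_b\cR(\QP)^{1/2}-\cR(\QB)^{1/2}\le\cT^{1/2}\le\cR(\QP)^{1/2}+\cR(\QB)^{1/2}.\label{eq:TR}
\end{gather}
It also gives $\mathrm{Var}_Q(g_i)\ge\mathrm{Var}_Q(\bar g_i)\ge\int\bar g^2\dd\mu_i-C\|p_i-\phi\|_{L^1}^2$, as used in Remark~\ref{rem:visual}.

The next lemma is the usual PAC-Bayes inequality \citep{catoni2007,zhang2006}.

\begin{lemma}\label{lem:pac}
Let $X_1,\dots,X_n$ be independent, and let $\Pi$ be a fixed distribution of $(z_1,\dots,z_n)$.
Suppose that $Y(x,z)$ and $\log\E e^{Y(X_i,z)}$ are bounded in $z$.
There is a random variable $\xi$ with $\E e^\xi\le1$ such that, simultaneously for all distributions $\nu$, with marginals $\nu_i$,
\[
\sum_i\int Y(X_i,z)\dd\nu_i(z)\le\sum_i\int\log\E e^{Y(X_i,z)}\dd\nu_i(z)+\KLD(\nu\|\Pi)+\xi .
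\]
\end{lemma}
\begin{proof}
Take $\xi=\log\int\prod_i\{e^{Y(X_i,z_i)}/\E e^{Y(X_i,z_i)}\}\dd\Pi$, and apply the Donsker--Varadhan inequality and Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:sym}
If $\mu$ is a symmetric distribution on $\R$, then
\[
\KLD(\phi\|\phi*\mu)\le\Big(\int g^2\dd\mu\Big)^2+\frac12\int_{|g|>1}g^2\dd\mu .
\]
\end{lemma}
\begin{proof}
Split $\mu$ according to whether $|g|\le1$, and use convexity of $\KLD$.
The part with $|g|>1$ contributes at most the second term.
Let $\mu_0$ be $\mu$ conditioned on $|g|\le1$, and let $R:=(\phi*\mu_0)/\phi$.
By symmetry, $R(x)=\int\cosh(xg)e^{-g^2/2}\dd\mu_0\ge e^{-1/2}$.
Therefore
\[
\KLD(\phi\|\phi*\mu_0)\le\E\frac{(R(Z)-1)^2}{R(Z)}\le e^{1/2}\iint\{\cosh(gg')-1\}\dd\mu_0\dd\mu_0\le\Big(\int g^2\dd\mu_0\Big)^2 .
\]
Finally, $\int g^2\dd\mu_0\le\int g^2\dd\mu$.
\end{proof}

\subsection{An Information Inequality for Mixture Likelihoods}
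\label{app:master}

Let $\varphi$ be the density of $\cN(0,1/2)$.
Call a distribution $\nu$ on $\R^n$ a \emph{blurring} of $Q$ if its marginals are $\nu_i=\mu_i*\varphi$.
The dependence between its coordinates is arbitrary.
Since $\phi=\varphi*\varphi$,
\begin{equation}\label{eq:blur}
p_i(x)=\int\varphi(x-z)\dd\nu_i(z).
\end{equation}
For a fixed distribution $\Pi$ on $\R^n$, let $I_\Pi(Q)$ be the infimum of $\KLD(\nu\|\Pi)$ over all blurrings $\nu$ of $Q$.
Adding noise to reduce a PAC-Bayes complexity is a familiar device \citep{langford2002}.
Here it introduces no approximation error, by \eqref{eq:blur}.

\begin{proposition}\label{prop:master}
Fix $\Pi$ and $t\in(0,1/16]$.
There is a random variable $\xi$ with $\E e^\xi\le1$ such that, simultaneously for all $Q$,
\[
\Lambda(Q)+cn\cR(Q)+c\sum_i\int\min\{tg^2,1\}\dd\mu_i\le Cnt^2+Ct^{-2}\{I_\Pi(Q)+\xi\}.
\]
\end{proposition}

\begin{proof}
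We linearise each logarithm, as in the dual problem of \citet{javeed2026}, but with explicit weights that depend only on the corresponding noise variable.

\smallskip\noindent\textit{Step 1: The weights.}
Define
\[
u(x):=t^2e^{x^2/2},\qquad w(x):=\frac1{1+tx^2+u(x)},\qquad k:=1-w,\qquad U:=-\log w,
\]
and $D(g):=\E k(Z+g)-\E k(Z)$.
We claim that
\begin{equation}\label{eq:weights}
\E U(Z)^2\le Ct^2,\qquad \E k(Z)\le2t,\qquad D(g)\ge c\min\{tg^2,1\}.
\end{equation}
For the first claim, use $U\le tx^2+\log(1+u)$ and $\phi=t^2/(\sqrt{2\pi}\,u)$.
Let $x_0\ge1$ solve $u(x_0)=1$.
Then
\[
u^{-1}\log^2(1+u)\le C\min\{u,u^{-1/2}\}\le Ce^{-||x|-x_0|/4},
\]
and the integral of the right side is at most $C$.
For the second claim, use $k\le tx^2+u^{3/4}$ and $\E u(Z)^{3/4}=2t^{3/2}$.

For the third, note that $k'(x)\ge2txw^2\ge tx/2$ on $[0,1]$.
So $w-\frac t4(1-x^2)_+$ is non-increasing in $|x|$, and \eqref{eq:anderson} gives $D(g)\ge ct\bar g^2$.
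This settles $|g|\le4$.
For $|g|>4$ we have $\E k(Z+g)\ge k(g)/2\ge\frac14\min\{tg^2,1\}$, while $2t\le\frac18\min\{tg^2,1\}$.

\smallskip\noindent\textit{Step 2: An exponential moment.}
Put
\[
X(x,z):=w(x)\varphi(x-z)/\phi(x),\qquad Y:=X-1+U,\qquad s:=c_1t^2,
\]
with $c_1\le1$ to be chosen.
Observe that
\begin{equation}\label{eq:wphi}
w/\phi=\sqrt{2\pi}\,t^{-2}uw\le\sqrt{2\pi}\,t^{-2}\min\{u,k\}.
\end{equation}
Hence $0\le X\le\sqrt2\,t^{-2}$ and $sY\le\sqrt2+U/2$.
We also have $e^a\le1+a+\frac12a^2e^{a_+}$ and $1/w\le3e^{x^2/2}$.
Taking expectations over $x=Z$ therefore gives
\[
\log\E e^{sY}\le s\E Y+Cs^2\E[(X^2+1+U^2)w^{-1/2}]\le s\E Y+Cs^2\{1+\E[X^2/w]\}.
\]

Let $\langle\cdot\rangle$ denote the average over $z\sim\cN(g,1/2)$.
Then $\langle\E X\rangle=\E w(Z+g)$.
Since $U-k\le U^2/2$,
\[
\langle\E Y\rangle=-D(g)+\E[U(Z)-k(Z)]\le-D(g)+Ct^2 .
\]
Moreover $\langle\varphi(x-z)^2\rangle\le Ce^{-2(x-g)^2/3}$, so \eqref{eq:wphi} gives
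\[
\langle\E[X^2/w]\rangle\le Ct^{-2}\int e^{-2(x-g)^2/3}\min\{u(x),k(x)\}\dd x .
\]
If $|g|\le1$, bounding the minimum by $u$ shows that the integral is at most $Ct^2$.
If $|g|>1$, it is at most $C\E k(Z+g)\le C\{D(g)+2t\}\le CD(g)$, by \eqref{eq:weights}.
For a small enough universal $c_1$, we conclude that
\[
\langle\log\E e^{sY}\rangle\le s\{Ct^2-D(g)/2\}.
\]

Let $\nu$ be a blurring of $Q$.
Put $\rho_i:=w(\epsilon_i)p_i(\epsilon_i)/\phi(\epsilon_i)$ and $\chi(\rho):=\rho-1-\log\rho\ge0$.
By \eqref{eq:blur},
\[
\int Y(\epsilon_i,z)\dd\nu_i(z)=\log\{p_i(\epsilon_i)/\phi(\epsilon_i)\}+\chi(\rho_i).
\]
Lemma~\ref{lem:pac}, applied to $sY$, now gives
\begin{equation}\label{eq:step2}
\Lambda(Q)+\sum_i\chi(\rho_i)+\frac12\sum_i\int D\dd\mu_i\le Cnt^2+s^{-1}\{\KLD(\nu\|\Pi)+\xi_1\}.
\end{equation}

\smallskip\noindent\textit{Step 3: Recovering the risk.}
If $|\epsilon_i|\le1$, then $\rho_i\le e^{1/2}$ and $1-w(\epsilon_i)\le2t$.
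Hence, for every $i$,
\[
\chi(\rho_i)\ge c\,1_{|\epsilon_i|\le1}(p_i-\phi)^2(\epsilon_i)-Ct^2 .
\]
By \eqref{eq:blur}, $1_{|x|\le1}(p_i-\phi)^2(x)$ is the integral against $\nu_i\otimes\nu_i$ of
\[
F(x,z,z'):=1_{|x|\le1}\{\varphi(x-z)-\phi(x)\}\{\varphi(x-z')-\phi(x)\}\in[-1,1].
\]
Apply Lemma~\ref{lem:pac} to $-t^2F$, $\nu\otimes\nu$ and $\Pi\otimes\Pi$, and use Hoeffding's lemma.
This gives
\[
\sum_i\int_{-1}^1(p_i-\phi)^2\phi\le\sum_i1_{|\epsilon_i|\le1}(p_i-\phi)^2(\epsilon_i)+\frac{nt^2}2+t^{-2}\{2\KLD(\nu\|\Pi)+\xi_2\}.
\]
By Lemma~\ref{lem:norms}, the left side is at least $cn\cR(Q)$.
Substitute these bounds and \eqref{eq:weights} into \eqref{eq:step2}, and take the infimum over $\nu$.
For large enough $C$, the result has the stated form with $\xi=\beta_1\xi_1+\beta_2\xi_2$, where $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2\le1$.
H\"older's inequality gives $\E e^\xi\le1$.
\end{proof}

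\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

In a linear problem, a blurring can be generated from about a fraction $h$ of the measurements.
To select them we use the following consequence of the solution of the Kadison--Singer problem \citep{marcus2015}.
It is essentially due to \citet{nitzan2016} and is stated in \citet[Theorem 1.7]{freeman2019}.

\begin{quote}
There are universal $c_0,C_0>0$ with the following property.
Suppose that finitely many vectors $v_j\in\R^d$ satisfy $\|v_j\|\le1$ and $\sum_jv_jv_j^\top=MI$ with $M>1$.
Then the indices can be partitioned into sets $T$ that each satisfy $c_0I\preceq\sum_{j\in T}v_jv_j^\top\preceq C_0I$.
\end{quote}

\begin{proposition}[Compression]\label{prop:compress}
In the setting of Theorem~\ref{thm:upper}, let $h\le1/2$ and $\ell=\log\{(e+\|A\|)/h\}$.
There is a distribution $\Pi$ such that, for all $Q$,
\[
I_\Pi(Q)\le Ch\Big\{K(Q)+nh+\sum_i\int\min\{g^2,\ell\}\dd\mu_i\Big\}.
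\]
\end{proposition}

\begin{proof}
\textit{Step 1: Constructing a blurring.}
Let $\Sigma:=(I+A^\top A)^{-1}$.
Append finitely many vectors $a_j$, $j>n$, with $\|a_j\|^2\le h$ and $\sum_{j>n}a_ja_j^\top=I$; rescaled copies of the standard basis will do.
The vectors $v_j=h^{-1/2}\Sigma^{1/2}a_j$ satisfy the hypothesis above with $M=1/h$.
We obtain a partition $T_1,\dots,T_N$ with $N\ge1/(C_0h)$ and
\[
G_l:=\sum_{j\in T_l}a_ja_j^\top\succeq c_0h\Sigma^{-1},\qquad\text{so that}\qquad a_i^\top G_l^{-1}a_i\le1/c_0\quad(i\le n).
\]

Put $\sigma^2:=c_0/2$.
Draw $\theta\sim Q$ and an independent uniform $l\in\{1,\dots,N\}$.
Then draw independent $W_j\sim\cN(a_j\cdot\theta,\sigma^2)$ for $j\in T_l$, and form the least squares estimate $\tilde\theta:=G_l^{-1}\sum_{j\in T_l}a_jW_j$.
Given $(\theta,l)$, the variable $a_i\cdot\tilde\theta-f_{\star,i}$ is Gaussian with mean $g_i$ and variance $\sigma^2a_i^\top G_l^{-1}a_i\le1/2$.
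Add independent Gaussian noise to raise each variance to $1/2$, and call the result $z$.
The law of $z$ is a blurring of $Q$, and the Markov kernel that takes $(l,W)$ to $z$ does not depend on $Q$.

\smallskip\noindent\textit{Step 2: The reference law.}
Put $S^2:=(1+\|A\|^2)/h$.
Define a second law for $(l,W)$ as follows.
Again $l$ is uniform.
For $j\in T_l$ with $j\le n$, draw $W_j$ independently from
\[
\varrho_j:=(1-h)\cN(f_{\star,j},\sigma^2)+h\,\cN(0,S^2\sigma^2).
\]
For $j\in T_l$ with $j>n$, draw $W_j\sim\cN(a_j\cdot\theta_0,\sigma^2)$, using a single independent $\theta_0\sim Q_0$.
Let $\Pi$ be the image of this law under the kernel of Step 1.

By the transportation inequality of \citet{talagrand1996}, we can couple $\theta\sim Q$ and $\theta_0\sim Q_0$ so that $\E\|\theta-\theta_0\|^2\le2K(Q)$.
Given $(l,\theta,\theta_0)$, both laws of $W$ are products.
Each $j$ lies in $T_l$ with probability $1/N$.
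Data processing and joint convexity of $\KLD$ therefore give
\[
I_\Pi(Q)\le\frac1N\Big\{\sum_{j\le n}\int\KLD\big(\cN(a_j\cdot\theta,\sigma^2)\,\|\,\varrho_j\big)\dd Q+\frac{K(Q)}{\sigma^2}\Big\}.
\]
Bound $\varrho_j$ below by each of its two components in turn.
The integrand is then at most
\[
\min\Big\{2h+\frac{g_j^2}{2\sigma^2},\ \log\frac Sh+\frac{(a_j\cdot\theta)^2}{2S^2\sigma^2}\Big\}\le C\Big\{h+\min\{g_j^2,\ell\}+\frac{(a_j\cdot\theta)^2}{S^2}\Big\}.
\]
Finally, let $P$ be the projection onto the row space of $A$, which has rank at most $n$.
The Donsker--Varadhan inequality with $F=\|P\theta\|^2/4$ gives $\int\|P\theta\|^2\dd Q\le4K(Q)+2n$.
Hence $S^{-2}\int\|A\theta\|^2\dd Q\le h\{4K(Q)+2n\}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t^2:=C_1(h^{2/3}+h\ell)$ with $C_1\ge1$, and note that $h\ell\le Ch^{2/3}+h\log(1+\|A\|)$.
If $t>1/16$, the first claim is trivial because its left side is bounded.
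Otherwise $h\le1/2$, and
\[
t^{-2}h\min\{g^2,\ell\}\le C_1^{-1}\min\{tg^2,1\},\qquad t^{-2}h\le C_1^{-1},\qquad t^{-2}h^2\le t^2 .
\]
Insert Proposition~\ref{prop:compress} into Proposition~\ref{prop:master}.
For a large enough universal $C_1$, the sum over $i$ is absorbed by the left side, and the coefficient of $K(Q)$ is at most $1/2$.
Now use \eqref{eq:basic} and take expectations.
Since $\E\xi\le0$,
\begin{equation}\label{eq:key}
\E\big[K(\hat Q)+n\cR(\hat Q)\big]\le Cn(t^2+\lambda\cE),\qquad\hat Q\in\{\QP,\QB\}.
\end{equation}
The first claim follows from \eqref{eq:VR} and \eqref{eq:TR}.

For the second, put $H:=A\Sigma A^\top$, so that $0\preceq H\prec I$.
Gaussian integration gives
\begin{align*}
2n\cE&=-\log\det(I-H)+f_\star^\top(I-H)f_\star,\\
\E\int\|g\|^2\dd\QB&=\|(I-H)f_\star\|^2+\mathrm{tr}\,H^2+\mathrm{tr}\,H\le4n\cE .
\end{align*}
Now apply \eqref{eq:VR}.
The first identity also gives \eqref{eq:Elin}.
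\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Here constants may depend on $B$ and $b$, and $m$ is taken large enough.
Put $L:=\log m$ and $G:=A^\top A$.
We may take $h=B/m$, so that $\ell\le CL$.
Since $\mathrm{tr}\,G=dm$, \eqref{eq:Elin} gives $\cE\le CL/m$.
All the upper bounds now follow from Theorem~\ref{thm:upper}.
By \eqref{eq:VR} and \eqref{eq:TR}, it remains to bound $\cV(\QP)$ from below.

The leverages $h_i:=a_i^\top G^{-1}a_i$ sum to $d$.
By (i), (ii) and the Cauchy--Schwarz inequality, they lie in $[1/(Bm),B/m]$.

\smallskip\noindent\textit{Step 1: A mixture that fits the largest residuals.}
For a small constant $\gamma>0$, define $\tau>0$ by $e^{-\tau^2/2}=\gamma m^{-2/3}L^{-1/2}$.
Then $L\le\tau^2\le2L$.
Put
\begin{gather*}
\omega:=\mathbb P(\tau\le|Z|\le2\tau)\asymp\gamma m^{-2/3}L^{-1},\qquad q:=2e^{2-\tau^2/2},\\
v:=\tau^2q\omega m\asymp\gamma^2m^{-1/3}L^{-1/2}.
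\end{gather*}
Thus $v^2\le C\gamma^3\omega$, $q\le v$ and $ve^\tau\to0$.
Until $\gamma$ is fixed, the constants $C$ do not depend on it.

Let $S:=\{j:\tau\le|\epsilon_j|\le2\tau\}$.
Given the data, let $Q^\sharp$ be the law of
\[
\theta_\star+\zeta+\tau\sum_{j\in S}\sigma_ja_j .
\]
Here $\zeta\sim\cN(0,vmG^{-1})$, each $\sigma_j$ takes the values $\pm1$ with probability $q/2$ each and is otherwise zero, and all of these are independent.
Under $Q^\sharp$,
\[
g_i=\tau\sigma_i1_{i\in S}+X_i,\qquad X_i:=a_i\cdot\zeta+\tau\sum_{j\in S\setminus\{i\}}\sigma_j\,a_i\cdot a_j .
\]
The conditional law $\mu_i'$ of $X_i$ given the data is symmetric and does not depend on $\epsilon_i$.
Its variance $v_i$ is a constant plus a sum of independent terms in $[0,q]$, and $\E v_i\le2Bv$.
Hence $\E v_i^2\le Cv^2$.

Unconditionally, $X_i$ is a Gaussian with variance at most $Bv$ plus a sum of independent symmetric terms.
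These terms are bounded by $1/2$, by (iii), and their total variance is at most $Bv$, by (ii).
Therefore
\begin{equation}\label{eq:mgf}
\log\E\cosh(sX_i)\le Cve^{s/2},\qquad s\ge0 .
\end{equation}
Taking $s=2\log(1/v)\ge2$ gives $\E[X_i^21_{|X_i|>1}]\le e^{-s}\E e^{s|X_i|}\le Cv^2$.

Let $R_i:=(\phi*\mu_i')/\phi$, so that $R_i(x)=\int\cosh(xg)e^{-g^2/2}\dd\mu_i'\ge e^{-v_i/2}$.
Lemma~\ref{lem:sym} gives $\E\log R_i(\epsilon_i)\ge-Cv^2$.
Jensen's inequality and \eqref{eq:mgf} with $s=2\tau$ give $\E[1_{i\in S}\log R_i(\epsilon_i)]\le C\omega ve^\tau$.

For $i\notin S$ we have $p_i(\epsilon_i)/\phi(\epsilon_i)=R_i(\epsilon_i)$.
For $i\in S$, we keep only the event $\sigma_i=\mathrm{sign}(\epsilon_i)$ and find
\[
\frac{p_i(\epsilon_i)}{\phi(\epsilon_i)}\ge\frac q2e^{\tau|\epsilon_i|-\tau^2/2}R_i(|\epsilon_i|-\tau)\ge e^{2-v_i/2}.
\]
Summing over $i$, and fixing $\gamma$ small enough,
\begin{equation}\label{eq:gain}
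\E\Lambda(Q^\sharp)\ge n\{\omega(2-Bv-Cve^\tau)-Cv^2\}\ge n\omega .
\end{equation}

The distribution $Q^\sharp$ is a mixture of Gaussians with covariance $vmG^{-1}$, whose trace is at most $Bvd$.
The expected squared norm of their means is $\|\theta_\star\|^2+vd$.
By convexity of $\KLD$, its formula for Gaussians, and $\det G\le m^d$,
\begin{equation}\label{eq:Ksharp}
\E K(Q^\sharp)\le K^\sharp:=\frac12\log\det\frac G{vm}+\frac{Bd}2\le CdL .
\end{equation}

\smallskip\noindent\textit{Step 2: More concentrated distributions pay a larger penalty.}
The geometric Brascamp--Lieb inequality \citep{ball1989} states the following.
If unit vectors $e_i$ and weights $h_i>0$ satisfy $\sum_ih_ie_ie_i^\top=I$, then $\int\prod_iF_i(e_i\cdot x)^{h_i}\dd x\le\prod_i(\int F_i)^{h_i}$ for all $F_i\ge0$.
With $e_i=h_i^{-1/2}G^{-1/2}a_i$, a change of variables gives
\[
\int\prod_iF_i(a_i\cdot\theta)^{h_i}\dd\theta\le(\det G)^{-1/2}\prod_i\Big(h_i^{-1/2}\int F_i\Big)^{h_i}.
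\]
Let $v_0:=ve^{-B-2}/B$, and choose
\[
F_i(x):=\exp\Big[-\frac{\min\{(x-f_{\star,i})^2,1\}}{v_0}-\frac{x^2}{2B^3m}\Big].
\]
Then $\int F_i\le\sqrt{\pi v_0}+e^{-1/v_0}\sqrt{2\pi B^3m}\le\sqrt{2\pi v_0}$.
Also $\sum_ih_i(a_i\cdot\theta)^2\le B^3m\|\theta\|^2$, by (ii).
Therefore
\[
\int\exp\Big(-\frac1{v_0}\sum_ih_i\bar g_i^2\Big)\dd Q_0\le(\det G)^{-1/2}(Bmv_0)^{d/2}=e^{-K^\sharp-d}.
\]
By the Donsker--Varadhan inequality, every $Q$ satisfies
\begin{equation}\label{eq:entropy}
K(Q)\ge K^\sharp+d-Bd\,\cV(Q)/v_0 .
\end{equation}

\smallskip\noindent\textit{Step 3: A large gain forces a large spread.}
If $\E\cV(\QP)\ge v_0/B$, the lower bound holds.
Otherwise, \eqref{eq:Ksharp} and \eqref{eq:entropy} give $\E K(\QP)\ge\E K(Q^\sharp)$.
By optimality and $\lambda\ge1$,
\[
\E\Lambda(\QP)-\E\Lambda(Q^\sharp)\ge\lambda\{\E K(\QP)-\E K(Q^\sharp)\}\ge\E K(\QP)-\E K(Q^\sharp).
\]
Since $dL=o(n\omega)$, \eqref{eq:gain} and \eqref{eq:Ksharp} yield
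\begin{equation}\label{eq:value}
\E[\Lambda(\QP)-K(\QP)]\ge3n\omega/4 .
\end{equation}

Now apply Propositions~\ref{prop:master} and~\ref{prop:compress} with $t^2$ equal to a small constant times $\omega$.
We have $h/\omega\to0$ and $\min\{g^2,\ell\}\le CL\bar g^2$.
So, for all $Q$,
\begin{equation}\label{eq:needspread}
\Lambda(Q)-K(Q)\le\frac{n\omega}4+\frac{CnL}{m\omega}\cV(Q)+\frac{C\xi}\omega .
\end{equation}
Taking $Q=\QP$ and then expectations gives $\E\cV(\QP)\ge cm\omega^2/L\ge cm^{-1/3}L^{-3}$.

\smallskip\noindent\textit{Step 4: The bound in probability.}
Let $\lambda=1$.
Then \eqref{eq:value} follows directly from optimality, \eqref{eq:gain} and \eqref{eq:Ksharp}.
Write $\Lambda(\QP)-K(\QP)=\|\epsilon\|^2/2-J(\epsilon)$, where
\[
J(\epsilon):=\min_Q\Big\{\sum_i\psi_i(\epsilon_i)+K(Q)\Big\},\qquad\psi_i(x):=-\log\int e^{-(x-g)^2/2}\dd\mu_i .
\]
Let $\tilde\mu\propto e^{-(x-g)^2/2}\mu_i$.
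Then $\psi_i'(x)=\int(x-g)\dd\tilde\mu$ and $\psi_i(x)=\frac12\int(x-g)^2\dd\tilde\mu+\KLD(\tilde\mu\|\mu_i)$.
Hence $(\psi_i')^2\le2\psi_i$, and $\sqrt{2J}$ is a minimum of $1$-Lipschitz functions.
The Gaussian Poincar\'e inequality and \eqref{eq:value} give $\mathrm{Var}\,J\le2\E J\le n$.

The condition on $d$ says that $n\omega^2\to\infty$.
By the inequalities of Chebyshev and Markov, with probability tending to one we have both $\Lambda(\QP)-K(\QP)\ge n\omega/2$ and $C\xi/\omega\le n\omega/8$.
On this event \eqref{eq:needspread} gives the lower bound on $\cV(\QP)$.
The other two follow from \eqref{eq:VR}, \eqref{eq:TR} and $\cR(\QB)=O_P(L/m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
\textit{Step 1: Upper bound.}
Let $\Pi:=\int\cN(f_\vartheta-f_\star,I/2)\dd Q_1(\vartheta)$.
The standard bound on the divergence from a mixture \citep[cf.][]{yang1999}, followed by Jensen's inequality, gives
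\[
\KLD\big(\cN(f_\theta-f_\star,I/2)\,\|\,\Pi\big)\le-\log\int e^{-\|f_\theta-f_\vartheta\|^2}\dd Q_1(\vartheta)\le2n\cE_1(\theta).
\]
By convexity, $I_\Pi(Q)\le2n\int\cE_1\dd Q$.
If $n<K(Q)<\infty$, apply the definition of $\bar\cE$ to $sQ+(1-s)Q_0$ with $s=n/K(Q)$.
In all cases we obtain
\begin{equation}\label{eq:Igen}
I_\Pi(Q)\le2\bar\cE\{n+K(Q)\}.
\end{equation}
Take $t^2=C_1\bar\cE^{1/2}$ with $C_1$ large.
As before, we may assume $t\le1/16$.
Proposition~\ref{prop:master} and \eqref{eq:basic} give \eqref{eq:key} for this $t$.
The claim follows from \eqref{eq:VR} and \eqref{eq:TR}.

\smallskip\noindent\textit{Step 2: A model that attains the exponent.}
Put $L:=\log m$, $\tau:=\sqrt L$, $\omega:=\mathbb P(Z\ge\tau)\asymp(mL)^{-1/2}$ and $\rho:=\omega^{1/4}$.
Split the $n$ observations into $k$ blocks of size $m$.
Let $f_\theta=\theta$, where $\Theta$ consists of the vectors in which each block is one of the following: zero, $\pm\rho\one$, or $\pm\rho\one$ with one entry replaced by $\tau$.
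Let $\theta_\star=0$.
Since $|\Theta|=(2m+3)^k$, the stated $\bar\cE$ is a uniform Bayesian rate, and $\cE\le\bar\cE$.

Comparison with the point mass at zero gives $\Lambda_0(\QB)\ge-\log|\Theta|$.
Each variable $\exp\{(\epsilon\cdot g-\|g\|^2/4)/2\}$ has mean one, so $\E\max_\Theta(\epsilon\cdot g-\|g\|^2/4)\le2\log|\Theta|$.
Thus $\E\int\|g\|^2\dd\QB\le12\log|\Theta|$, and $\E\cR(\QB)\le CL/m$.

Define $Q^\sharp$ block by block.
Start from $\pm\rho\one$ with a uniform sign.
Let $S$ be the set of indices in the block with $\epsilon_j\ge\tau$.
If $S$ is non-empty, replace the entry at a uniformly chosen index of $S$ by $\tau$.

For $i\in S$, we have $p_i(\epsilon_i)/\phi(\epsilon_i)\ge\sqrt m/|S|$.
For $i\notin S$, this ratio equals $\cosh(\rho\epsilon_i)e^{-\rho^2/2}$.
By Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$, for large $m$,
\[
\frac1n\E\Lambda(Q^\sharp)\ge\omega\log\frac{\sqrt m}{1+m\omega}-\frac{\rho^2\tau\phi(\tau)}2-\frac{\rho^4}4\ge\omega .
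\]
Since $K(Q^\sharp)\le\log|\Theta|=o(n\omega)$, optimality gives $\E\Lambda(\QP)\ge n\omega/2$.

Now let $Q_2$ have independent blocks, each equal to zero with probability $1-1/m$ and otherwise uniform on the other choices.
Define $\Pi$ as in Step 1, with $Q_2$ in place of $Q_1$.
Under any $Q$, the expected number of non-zero blocks is at most $k\cV(Q)/\rho^2$.
Hence
\[
I_\Pi(Q)\le\KLD(Q\|Q_2)\le-\int\log Q_2(\{\theta\})\dd Q\le Ck\{1/m+L\cV(Q)/\rho^2\}.
\]
Proposition~\ref{prop:master}, with $t^2$ equal to a small constant times $\omega$, gives $\E I_\Pi(\QP)\ge cn\omega^2\ge ck/L$.
Therefore $\E\cV(\QP)\ge c\rho^2/L^2$.
Since $\rho^4/L^4\ge cm^{-1/2}L^{-5}$, the claim follows from \eqref{eq:VR} and \eqref{eq:TR}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\label{app:test}

\begin{proof}
Under the null, $\E\cT\le C\Delta$.
This is trivial if $\Delta\ge1$, and otherwise follows from Theorem~\ref{thm:upper} or~\ref{thm:general}.
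Markov's inequality gives the level.

For the power, let $\mu_i$, $p_i$ and $\cR$ refer to $\QP$, centred at $f_{\theta_\star}$.
Put $X_i:=\epsilon_i+r_i$ and $N_i:=\|p_i-\phi\|_{L^1}$.
Let $\tau:=2\sqrt{\log(1/\delta)}+C_2$, where the universal constant $C_2$ is so large that
\[
\E[X_i^21_{|X_i|>\tau}]\le Ce^{-(\tau-2)^2/2}\le\delta^2/4 .
\]
Below, $M$ denotes a factor of the form $Ce^{C\tau}$, which may change from line to line.
Thus $M=O(\delta^{-a})$ for every $a>0$, and $e^{\tau^2/2}\le M\delta^{-2}$.

\smallskip\noindent\textit{Step 1: Optimality along the offset.}
Shift a draw from $\QP$ by $\pm s\vartheta$, with a uniform sign.
By convexity, this increases $K$ by at most $s^2\|\vartheta\|^2/2$.
It replaces $p_i$ by $\{p_i(\cdot-s)+p_i(\cdot+s)\}/2$.
Letting $s\to0$, optimality gives $\sum_ip_i''(X_i)/p_i(X_i)\le\|\vartheta\|^2$.
With $F(x):=x^2\phi(x)=\phi''(x)+\phi(x)$, it follows that
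\begin{equation}\label{eq:kkt}
\sum_i\frac{(F*\mu_i)(X_i)}{p_i(X_i)}\le n+\sqrt n .
\end{equation}

For $\Psi\in\{\phi,F\}$, $|x|\le\tau$ and all real $g$,
\[
\Psi(x-g)\ge\Psi(x)-\Psi'(x)\bar g-M\phi(x)\bar g^2 .
\]
For $|g|\le1$ this is Taylor's theorem, and for $|g|>1$ the right side is negative.
Integrating and using Lemma~\ref{lem:norms} gives $(\Psi*\mu_i)(x)\ge\Psi(x)-M\phi(x)N_i$.

Let $S:=\{i:|X_i|\le\tau\}$ and $\rho_i:=p_i(X_i)/\phi(X_i)$.
For $i\in S$, we deduce that $\rho_i\ge1-MN_i$, and that the $i$th term of \eqref{eq:kkt} is at least
\[
\frac{(X_i^2-MN_i)_+}{\rho_i}\ge X_i^2-MN_i-\tau^2(\rho_i-1)_+\ge X_i^2-MN_i-\tau^2(\rho_i-1).
\]
The other terms are non-negative.
The sum $\sum_{i\in S}X_i^2$ has mean at least $n(1+3\delta^2/4)$ and variance $O(n)$, and $n\delta^4\to\infty$.
So, with probability tending to one,
\begin{equation}\label{eq:power1}
n\delta^2/2\le Mn\cR^{1/2}+\tau^2\sum_{i\in S}(\rho_i-1).
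\end{equation}

\smallskip\noindent\textit{Step 2: Controlling the last sum.}
Let
\[
Y(x,z):=1_{|x|\le\tau}\{\varphi(x-z)/\phi(x)-1\},\qquad\text{so that}\qquad|Y|\le W:=2e^{\tau^2/2}.
\]
For any blurring $\nu$ of $\QP$, the last sum in \eqref{eq:power1} equals $\sum_i\int Y(X_i,z)\dd\nu_i$.
Moreover,
\[
\int\E Y(X_i,z)\dd\nu_i(z)=\int_{-\tau}^\tau(p_i-\phi)(x)\,e^{r_ix-r_i^2/2}\dd x\le e^\tau N_i .
\]
Apply Lemma~\ref{lem:pac} and Hoeffding's lemma to $sY$, with $s:=\delta^2/(2\tau^2W^2)$.
Then \eqref{eq:power1} becomes
\begin{equation}\label{eq:power2}
\frac{\delta^2}4\le M\cR^{1/2}+\frac M{n\delta^6}\{I_\Pi(\QP)+\xi_+\}.
\end{equation}
Here $\xi_+=O_P(1)$ and $1/n=o(\delta^{8+2\eta})$, so the term in $\xi_+$ is $o_P(\delta^2)$.

The Bayesian rate at the true mean $f_{\theta_\star}+r$ is at most $2\cE+\delta^2$, by $\|g-r\|^2/2\le\|g\|^2+\|r\|^2$ and Jensen's inequality.
Applying \eqref{eq:key} at that mean gives $K(\QP)=O_P(n\delta^2)$.
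In the general setting, \eqref{eq:Igen} then gives
\[
I_\Pi(\QP)/n=O_P(\Delta^2)=o_P(\delta^{8+2\eta}).
\]
In the linear setting, Proposition~\ref{prop:compress} and \eqref{eq:VR} give
\[
I_\Pi(\QP)/n\le Ch\ell\{O_P(\delta^2)+\cR^{1/2}\},\qquad h\ell\le\Delta^{3/2}=o(\delta^{6+3\eta/2}).
\]
In either case, \eqref{eq:power2} implies that $\cR^{1/2}\ge\delta^2/M$ with probability tending to one.
By (iii), $\delta^2/(M\Delta^{1/2})\to\infty$.
By (ii) and \eqref{eq:TR}, $\cT/\Delta\to\infty$ in probability.
\end{proof}

\end{document}
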